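# The least number of inner iterations in low memory ADI schemes for a nonsymmetric algebraic Riccati equation from transport theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li and Dong solve the Riccati equation of transport theory by three outer iterations with an inner factored ADI iteration, keeping only two vectors from each inner solution. We determine how few inner steps this family of schemes needs when the scattering parameter $c$ is less than 1. For the simplest fixed-point scheme, there are ADI parameters whose relative error in both vectors, in a weighted 1-norm, is at most the *square* of the Zolotarev number. We also prove a lower bound for all three schemes and all bounded sequences of complex parameters. For Gauss–Legendre and composite Gauss–Legendre rules the bounds match. The least number of inner steps that gives a limit with error at most $\epsilon$ is $\ell(2L-\ell)/(4\pi^2)+O(L\ln L)$, where $L=\ln(1/\epsilon)$, $\ell=\min\{L,\ln(1/\omega_n)\}$ and $\omega_n$ is the smallest node. In particular, this number is bounded in the dimension. The parameters depend on an approximation of the solution, and the cost of finding them is not counted.

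*MSC:* 65F30; 65H10; 15A24; 41A20

*Keywords:* Nonsymmetric algebraic Riccati equation; Factored ADI iteration; Zolotarev number; Superconvergence; Lower bound

## 1. Introduction

Discretizing the angular variable in a model of particle transport gives the nonsymmetric algebraic Riccati equation (NARE) [1]

$$XCX-AX-XD+B=0, \tag{1.1}$$

where $A=\Delta-eq^T$, $D=\Gamma-qe^T$, $B=ee^T$ and $C=qq^T$. Here $e=(1,\dots,1)^T$, $\Delta=\mathrm{Diag}(\delta_1,\dots,\delta_n)$, $\Gamma=\mathrm{Diag}(\gamma_1,\dots,\gamma_n)$ and

$$q_i=\frac{c_i}{2\omega_i},\quad \delta_i=\frac{\delta_0}{\omega_i},\quad \gamma_i=\frac{\gamma_0}{\omega_i},\quad \delta_0=\frac1{c(1+\alpha)},\quad \gamma_0=\frac1{c(1-\alpha)}.$$

The quadrature rule has nodes $0<\omega_n<\dots<\omega_1<1$ and positive weights $c_i$ with sum 1. We fix $\alpha\in[0,1)$ and $c\in(0,1)$. The physically relevant solution is the minimal positive one, $X^*$. It is determined by two vectors:

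$$X^*_{ij}=\frac{u_i^*v_j^*}{\delta_i+\gamma_j},\qquad u^*=X^*q+e,\qquad v^*=(X^*)^Tq+e. \tag{1.2}$$

Guo and Laub [2] analyzed Newton and fixed-point iterations for $X^*$. Lu [3], Bai, Gao and Lu [4], and Bini, Iannazzo and Poloni [5] obtained iterations with $O(n^2)$ flops per step. Methods that build a low rank approximation have also been developed [6,7]. Yu, Li and Dong [8] wrote the subproblems at the current pair $(u,v)$ as

$$\text{Newton:}\quad(\Delta-uq^T)X+X(\Gamma-qv^T)=ee^T-(u-e)(v-e)^T, \tag{1.3}$$
$$\text{FP1:}\quad\Delta X+X\Gamma=uv^T, \tag{1.4}$$
$$\text{FP2:}\quad(\Delta-eq^T)X+X(\Gamma-qe^T)=ee^T+(u-e)(v-e)^T. \tag{1.5}$$

They approximate $X$ by the result $Y$ of $J$ steps of the factored alternating-direction-implicit (FADI) iteration [9], and accumulate only $Yq$ and $Y^Tq$. An outer step then takes $O(n)$ memory and $O(Jn)$ flops.

The cost is thus governed by $J$. In [8] the ADI parameters are those of Wachspress [10], which solve Zolotarev's problem on the spectral intervals. For (1.4) and a tolerance $\epsilon$, this prescribes

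$$J_W\sim \pi^{-2}\ln(1/\epsilon)\ln(1/\omega_n)\qquad(\epsilon\to0,\ \omega_n\to0) \tag{1.6}$$

steps; see [11]. The choice seems to leave little room. By a theorem of Moussa [12], no real matrix of rank $J$ approximates $X^*$ with entrywise relative error below the Zolotarev number $Z_J$ of the two spectra.

The low memory schemes, however, never use $Y$ itself. In this paper we show that this lets them pass the Zolotarev barrier, and we find by how much.

- For every quadrature rule, suitable parameters in (1.4) give $Yq$ and $Y^Tq$ a relative error of at most $Z_J^2$ in a weighted 1-norm (Theorem 3.1). Once the error is small, the gain carries over to the limit of the outer iteration (Theorem 3.2).
- For every rule, no bounded sequence of complex parameters brings the limit of any of the three schemes closer to $u^*$ than an explicit multiple of $Z_{2J+1}$ (Theorem 4.3).
- For a class of rules that includes those of [8], we determine the least possible $J$ with its sharp constant (Theorem 5.3). If $\epsilon$ is a fixed power of $\omega_n$, it is asymptotically less than $J_W/2$. If $\epsilon$ is fixed, it is bounded in $n$.

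Several ingredients are known. Free poles square the error in rational approximation of a single Markov function; see Gonchar and López [13] and Beckermann, Bisch and Luce [14]. Identity (3.3) below is a form of [14, (2.3)–(2.4)]. Our difficulty is that FADI treats two such functions at once, and the poles for one are the interpolation points for the other. In the Lyapunov case, the resulting orthogonality conditions describe the $\mathcal H_2$-type shifts for which ADI agrees with Galerkin projection [15,16]. The graded points in Section 5 follow the approach to rational approximation begun by Newman [17]; see also [18,19]. To our knowledge, the simultaneous bound $Z_J^2$, the lower bound for the nonlinear schemes and the sharp iteration number are new.

Section 2 recalls the FADI iteration. Section 3 constructs the parameters, and Section 4 proves the lower bound. Section 5 determines the least number of inner iterations and compares it with (1.6).

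As for notation, $\circ$ is the Hadamard product and $\|\cdot\|$ is the maximum norm. Inequalities and absolute values of arrays are entrywise. We write $w=(u,v)$, $e_{2n}=(e,e)$, $q_{\min}=\min_i q_i$ and $t_+=\max\{t,0\}$. Arithmetic is exact.

## 2. The FADI iteration and the low memory schemes

Write any of (1.3)–(1.5) as $FX+XG=E$. With parameters $f_l,g_l$ and $Y^{(0)}=0$, the FADI iteration produces, in factored form,

$$Y^{(l)}=(F+f_lI)^{-1}\big[(g_lI-F)Y^{(l-1)}(f_lI-G)+(f_l+g_l)E\big](G+g_lI)^{-1}. \tag{2.1}$$

For $Y=Y^{(J)}$ the error is $X-Y=r(F)Xs(G)$, where

$$r(x)=\prod_{l=1}^J\frac{g_l-x}{x+f_l},\qquad s(y)=\prod_{l=1}^J\frac{f_l-y}{y+g_l}. \tag{2.2}$$

The next outer iterate is $u^+=Yq+e$, $v^+=Y^Tq+e$. This defines the Newton–FADI, FP1-FADI and FP2-FADI schemes, which are Algorithms 1–3 of [8].

A *run of order $J$* is a sequence of outer iterates of one of these schemes, from any initial pair, with at most $J$ inner steps per outer step. The parameters may be complex, may depend on the solution, and may change between outer steps. We require only that they form a bounded set and that the inverses in (2.1) exist. Define

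$$J^*(\epsilon)=\min\{J:\ \text{some run of order }J\text{ converges to a limit }\bar w\text{ with }\|\bar w-w^*\|\le\epsilon\}.$$

Since $w^*\ge e_{2n}$, the matrix $\bar u_i\bar v_j/(\delta_i+\gamma_j)$ returned in [8] then has entrywise relative error at most $2\epsilon+\epsilon^2$.

For $n\ge2$ the Zolotarev number is

$$Z_J=\min_{\substack{g_l\in[\delta_1,\delta_n]\\ f_l\in[\gamma_1,\gamma_n]}}\ \max_{i,j}|r(\delta_i)s(\gamma_j)|=\inf_R\frac{\max_i|R(\delta_i)|}{\min_j|R(-\gamma_j)|}, \tag{2.3}$$

where $R$ ranges over rational functions with numerator and denominator of degree at most $J$. The second equality is [12, Lemma 2]. We have $Z_J\le1$, and $Z_J>0$ for $J<n$.

We use two standard facts, both valid also for $c=1$. The exact FP1 iterates from zero increase to $w^*$ [2,3]. The matrices $\Delta-u^*q^T$ and $\Gamma-q(v^*)^T$ have no negative eigenvalue [8, Theorem 4.1]. The second fact implies

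$$\sum_i q_iu_i^*/\delta_i\le1,\qquad \sum_jq_jv_j^*/\gamma_j\le1, \tag{2.4}$$

since otherwise a secular equation such as $\sum_iq_iu_i^*/(\delta_i-x)=1$ would have a negative root.

## 3. ADI parameters that square the error

### 3.1. The FP1 subproblem

Let $u,v>0$, and put $\mu_i=q_iu_i$ and $\nu_j=q_jv_j$. For positive parameters define

$$\phi(x)=r(x)^2\sum_j\frac{\nu_js(\gamma_j)^2}{x+\gamma_j},\qquad \psi(y)=s(y)^2\sum_i\frac{\mu_ir(\delta_i)^2}{\delta_i+y}.$$

We replace the maximum in (2.3) by the weighted sum of squares

$$\Psi(f,g)=\sum_{i,j}\frac{\mu_i\nu_j\,r(\delta_i)^2s(\gamma_j)^2}{\delta_i+\gamma_j}=\sum_i\mu_i\phi(\delta_i)=\sum_j\nu_j\psi(\gamma_j). \tag{3.1}$$

**Theorem 3.1.** *Let $1\le J<n$. Then $\Psi$ attains its minimum over positive parameters. At every minimizer, the FADI approximation $Y$ to the solution $X$ of (1.4) satisfies*

$$((X-Y)q)_i=u_i\phi(\delta_i),\qquad((X-Y)^Tq)_j=v_j\psi(\gamma_j). \tag{3.2}$$

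*Consequently both error vectors are nonnegative, and*

$$q^T|(X-Y)q|=q^T|(X-Y)^Tq|=\min\Psi\le Z_J^2\,q^TXq.$$

**Proof.** Fix $g$ and put $\chi(y)=\prod_l(y+g_l)$. Consider the orthogonal polynomial of degree $J$ for the masses $\nu_j/\chi(\gamma_j)^2$ at the points $\gamma_j$. Its zeros $\hat f_1,\dots,\hat f_J$ lie in $[\gamma_1,\gamma_n]$. Hats will denote quantities formed with $(\hat f,g)$.

For $x>0$ let $\sigma(y)=r(x)s(y)$ and $\hat\sigma(y)=\hat r(x)\hat s(y)$, and introduce the inner product

$$\langle\sigma_1,\sigma_2\rangle_x=\sum_j\frac{\nu_j\sigma_1(\gamma_j)\sigma_2(\gamma_j)}{x+\gamma_j}.$$

The polynomials $\chi$, $\chi\sigma$ and $\chi\hat\sigma$ have degree at most $J$, and all take the value $\prod_l(g_l-x)$ at $y=-x$. Hence $(1-\hat\sigma)/(x+y)$ and $(\sigma-\hat\sigma)/(x+y)$ are polynomials of degree less than $J$ divided by $\chi$. Orthogonality gives $\langle1-\hat\sigma,\hat\sigma\rangle_x=\langle\sigma-\hat\sigma,\hat\sigma\rangle_x=0$. Since $\phi(x)=\langle\sigma,\sigma\rangle_x$, it follows that

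$$\langle1,\hat\sigma\rangle_x=\hat\phi(x),\qquad \phi(x)=\hat\phi(x)+\langle\sigma-\hat\sigma,\sigma-\hat\sigma\rangle_x. \tag{3.3}$$

Thus $\Psi(\hat f,g)\le\Psi(f,g)$. The same argument with the two sides exchanged moves $g$ into $[\delta_1,\delta_n]^J$ without increasing $\Psi$. The infimum may therefore be taken over a compact box, and it is attained.

At a minimizer, the last term of (3.3) vanishes for every $x=\delta_i$. So $\sigma=\hat\sigma$ at all the $\gamma_j$, and

$$((X-Y)q)_i=u_i\langle1,\sigma\rangle_{\delta_i}=u_i\phi(\delta_i).$$

The same pair also minimizes $\Psi$ in $g$, which gives the second identity in (3.2). Finally, the parameters that attain (2.3) have $\Psi\le Z_J^2\,q^TXq$. □

**Remark.** The parameters must use the weights as well as the spectra. If the parameters are fixed and the weights concentrate at node $j$, the relative error in $(Xq)_i$ tends to $|r(\delta_i)s(\gamma_j)|$. This is at least $Z_J$ for some $i,j$.

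### 3.2. Convergence of the FP1-FADI iteration

Set

$$\kappa=\frac1c-1,\qquad M=\frac4{c(1-\alpha)^2\sum_ic_i\omega_i},\qquad C_0=\frac{16M^4}{\kappa^2}.$$

For Gauss rules $\sum_ic_i\omega_i=1/2$, so these constants do not depend on $n$.

**Theorem 3.2.** *We have $e_{2n}\le w^*\le Me_{2n}$. Let $e_{2n}\le\hat w\le Me_{2n}$, take the parameters of Theorem 3.1 for $(u,v)=\hat w$, and put $\eta=\max_i\max\{\phi(\delta_i),\psi(\gamma_i)\}$. If $C_0\eta\le1$, then FP1-FADI with these fixed parameters converges linearly from $e_{2n}$ to a limit $\bar w$, and*

$$\|\bar w-w^*\|\le C_0\big(\eta+\sqrt\eta\,\|\hat w-w^*\|\big). \tag{3.4}$$

**Proof.** Let $P_{ij}=q_j/(\delta_i+\gamma_j)$, $Q_{ij}=q_j/(\gamma_i+\delta_j)$ and $\mathcal B(w)=(u\circ Pv,\ v\circ Qu)$. The exact FP1 map is $w\mapsto e_{2n}+\mathcal B(w)$, and $\mathcal B$ is proportional to $c$.

Let $w^1$ be the minimal solution for $c=1$. With the $\delta_i,\gamma_j$ of that problem, (2.4) gives

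$$\frac1{u_i^1}=1-\sum_j\frac{q_jv^1_j}{\delta_i+\gamma_j}\ge\sum_j\frac{q_jv_j^1}{\gamma_j}\,\frac{\delta_i}{\delta_i+\gamma_j}\ge\frac{(1-\alpha)^2}4\sum_jc_j\omega_j.$$

The same bound holds for $1/v_i^1$. Hence $w^\sharp=w^1/c$ satisfies $w^\sharp\le Me_{2n}$ and $w^\sharp=e_{2n}/c+\mathcal B(w^\sharp)$. Comparing the monotone iterations from zero shows $w^*\le w^1$. So $w^*\le Me_{2n}$, and $d=w^\sharp-w^*$ satisfies $\kappa e_{2n}\le d\le Me_{2n}$.

Put $z=(w^\sharp+w^*)/2$. Because $\mathcal B$ is quadratic,

$$\mathcal B'(z)d=\mathcal B(w^\sharp)-\mathcal B(w^*)=d-\kappa e_{2n},$$
$$\mathcal B(z)=\tfrac12\big(\mathcal B(w^\sharp)+\mathcal B(w^*)\big)-\tfrac14\mathcal B(d)\le z-(1+\kappa/2)e_{2n}.$$

On the box $\mathcal D=\{w\in\mathbb R^{2n}:|w|\le z\}$, which contains $e_{2n}$ and $w^*$, we therefore have

$$|e_{2n}+\mathcal B(w)|\le z-\tfrac\kappa2e_{2n},\qquad|\mathcal B'(w)|\,d\le d-\kappa e_{2n}. \tag{3.5}$$

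The FP1-FADI map is $\Phi=e_{2n}+\mathcal B-\mathcal N$. Here $\mathcal N$ is formed like $\mathcal B$, from the matrices with entries $r(\delta_i)s(\gamma_j)P_{ij}$ and $s(\gamma_i)r(\delta_j)Q_{ij}$. Since $\hat v\ge e$ and $Pe\le Pv^*\le e$, the Cauchy–Schwarz inequality gives

$$\sum_j|r(\delta_i)s(\gamma_j)|P_{ij}\le\phi(\delta_i)^{1/2}\le\sqrt\eta,$$

and likewise for $Q$. Thus $\|\mathcal N(w)\|\le M^2\sqrt\eta$ and $\|\mathcal N'(w)\|\le2M\sqrt\eta$ whenever $\|w\|\le M$.

The hypothesis says that $4M^2\sqrt\eta\le\kappa$. By (3.5), $\Phi$ maps $\mathcal D$ into itself, and $|\Phi'(w)|\,d\le(1-\kappa/(2M))d$ there. So $\Phi$ is a contraction in the norm $\max_i|w_i|/d_i$, and its fixed point satisfies

$$\|\bar w-w^*\|\le\frac{2M^2}{\kappa^2}\|\Phi(w^*)-w^*\|=\frac{2M^2}{\kappa^2}\|\mathcal N(w^*)\|.$$

By (3.2), $\|\mathcal N(\hat w)\|\le M\eta$. Hence $\|\mathcal N(w^*)\|\le M\eta+2M\sqrt\eta\,\|\hat w-w^*\|$, and (3.4) follows. □

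**Remark.** For $\hat w=w^*$, (3.1) gives $\eta\le Z_J^2\,q^TX^*q/q_{\min}$. So the error of the limit is at most $C_0Z_J^2\,q^TX^*q/q_{\min}$ whenever this number is at most 1. By (3.4), an approximation $\hat w$ with error $\sqrt\eta$ is enough to obtain a limit with error $2C_0\eta$.

## 4. A lower bound for arbitrary ADI parameters

### 4.1. The structure of the limits

The right-hand sides of (1.3) and (1.5) have rank up to two, so $Y$ can have rank $2J$. Nevertheless, each outer step satisfies a polynomial relation of degree only $J$.

**Proposition 4.1.** *For each outer step of a run of order $J$ there are polynomials $\varphi,\tilde\varphi$ of degree less than $J$ such that*

$$\chi(\Delta)(u^+-e)=\varphi(\Delta)e+\tilde\varphi(\Delta)u. \tag{4.1}$$

*Here $\chi(x)=x^{J-J'}\prod_{l\le J'}(x+f_l)$, where $J'\le J$ is the number of inner steps taken.*

**Proof.** Put $\chi_l(x)=\prod_{m\le l}(x+f_m)$. Let $V_l$ be the space of vectors $y$ such that $\chi_l(\Delta)y=\varphi(\Delta)e+\tilde\varphi(\Delta)u$ for some polynomials of degree less than $l$.

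In all three schemes the ranges of $E$ and $F-\Delta$ lie in $\mathrm{span}\{e,u\}$. By (2.1), each $y$ in the range of $Y^{(l)}$ satisfies

$$(\Delta+f_lI)y-(g_lI-\Delta)y'\in\mathrm{span}\{e,u\}$$

for some $y'$ in the range of $Y^{(l-1)}$. If $y'\in V_{l-1}$, multiplication by $\chi_{l-1}(\Delta)$ shows that $y\in V_l$. By induction $Yq\in V_{J'}$, and multiplication by $\Delta^{J-J'}$ gives (4.1). □

For a polynomial $p$, let $p^\#$ be the polynomial with conjugate coefficients.

**Proposition 4.2.** *Let a run of order $J<n$ converge to $(\bar u,\bar v)$, with $\|\bar u-u^*\|\le\epsilon\le1/2$. Then there is a polynomial $p\ne0$ of degree at most $J$ with the following property. For every even $N\ge2J+2$ and all distinct $x_1,\dots,x_N\in\{\delta_1,\dots,\delta_n\}$, the function*

$$H(z)=\frac{p(z)p^\#(z)}{\prod_{k}(z-x_k)}=\sum_{k=1}^N\frac{h_k}{z-x_k}$$

*is nonnegative on the negative axis and satisfies*

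$$\sum_jq_jH(-\gamma_j)\le2\epsilon\sum_k|h_k|. \tag{4.2}$$

**Proof.** At outer step $m$, multiply (4.1) by $t_m$, the reciprocal of the largest of 1 and the moduli of the coefficients of $\varphi_m,\tilde\varphi_m$. The parameters are bounded, so along a subsequence $t_m$, $\chi_m$, $t_m\varphi_m$ and $t_m\tilde\varphi_m$ converge. Call the limits $t,\chi,\varphi,\tilde\varphi$. With $p=t\chi+\varphi$ and $\tilde p=t\chi-\tilde\varphi$ we obtain

$$p(\delta_i)=\tilde p(\delta_i)\bar u_i,\qquad i=1,\dots,n.$$

If $t>0$, then $p$ has degree $J$. If $t=0$, then $p$ and $\tilde p$ are not both zero, and $p=0$ would force $\tilde p=0$ because $|\bar u_i|\ge1/2$ and $n>J$. In either case $p\ne0$.

Write $x_k=\delta_{i_k}$. The sums $\sum_kh_k$ and $\sum_kh_k/\bar u_{i_k}$ are the divided differences of $pp^\#$ and $\tilde pp^\#$ on $x_1,\dots,x_N$. Both vanish, since these polynomials have degree at most $N-2$. By (1.2), $1/u_i^*=1-\sum_jq_jv_j^*/(\delta_i+\gamma_j)$. Therefore

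$$\sum_kh_k\Big(\frac1{u^*_{i_k}}-\frac1{\bar u_{i_k}}\Big)=\sum_jq_jv_j^*H(-\gamma_j).$$

Each difference on the left has modulus at most $2\epsilon$. On the right, $v_j^*\ge1$, and $H\ge0$ on the negative axis because $N$ is even. This proves (4.2). □

### 4.2. The bound in terms of Zolotarev numbers

**Theorem 4.3.** *If $2J+2\le n$, the limit of every convergent run of order $J$ satisfies*

$$\|\bar u-u^*\|\ge\frac{q_{\min}\,Z_{2J+1}}{4(J+1)(\delta_n+\gamma_n)}>0.$$

**Proof.** The right-hand side is less than $1/2$, so we may assume $\epsilon=\|\bar u-u^*\|\le1/2$. Take $p$ from Proposition 4.2 and $N=2J+2$.

Suppose first that $p$ vanishes at no $\delta_i$. Choose the $x_k$ to maximize $\prod_{k<l}|x_k-x_l|/\prod_k|p(x_k)|^2$. The function $R_k(z)=1/((z-x_k)H(z))$ has degree at most $2J+1$, and maximality gives $\max_i|R_k(\delta_i)|=|R_k(x_k)|=1/|h_k|$. By (2.3),

$$|h_k|\,Z_{2J+1}\le(\delta_n+\gamma_n)\max_jH(-\gamma_j),\qquad k=1,\dots,N. \tag{4.3}$$

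For general $p$, apply this to $p+t$ and let $t\to0$ along a sequence with the same maximizing nodes. Thus (4.3) holds for some choice of nodes in every case.

Since $n>J$, the maximum in (4.3) is positive. Substituting (4.3) in (4.2) and cancelling this maximum gives the result. □

**Remark.** In particular, no run with $2J+2\le n$ converges to $w^*$ exactly. Some assumption like the vanishing inner tolerance in [8, Theorems 4.5 and 4.6] is therefore necessary.

## 5. The least number of inner iterations

### 5.1. Regular quadrature rules

We call a rule *$K$-regular* if

$$\Big|\sum_{\omega_i\le t}c_i-t\Big|\le K\sqrt{\omega_nt}\quad(0<t\le1),\qquad c_i\ge\omega_n/K\quad(1\le i\le n). \tag{5.1}$$

For $K\ge1$ the first condition is automatic when $t<\omega_n$. Both rules in [8] satisfy (5.1) with an absolute constant $K$.

- For the composite 4-node rule, $\omega_n$ and all $c_i$ are of order $1/n$, and the left side of the first inequality is at most $4/n$.
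- For the $n$-node Gauss–Legendre rule, $\omega_n$ is of order $n^{-2}$, and the gaps between the numbers $\sqrt{\omega_n},\dots,\sqrt{\omega_1},1$ are $O(1/n)$ [20, Theorem 6.21.2]. The partial sums of the weights separate the nodes [20, Theorem 3.41.1], which gives the first inequality. Also $1/c_i\le\sum_{k<n}(2k+1)=n^2$, because Legendre polynomials are bounded by 1.

From now on the rule is $K$-regular and $L=\ln(1/\epsilon)$ is sufficiently large. All constants and thresholds depend only on $c$, $\alpha$ and $K$.

By (5.1), $\sum_{\omega_i\le t}c_i\le(K+1)t$. Hence $\sum_ic_i\omega_i\ge1/(4K+4)$, so $M$ and $C_0$ are $O(1)$. It also follows that

$$\sum_{k\le\ln(1/\omega_i)<k+1}q_i=O(1)\qquad(k=0,1,\dots). \tag{5.2}$$

Let $(z_i)_{i\ge0}$ denote either $(\delta_i)$ or $(\gamma_i)$. For $0<\xi\le1$ we have

$$\sum_{x\le z_i\le(1+\xi)x}q_i\ge\frac\xi8\qquad\text{if }\ z_0\le x\le\frac{z_0\xi^2}{64K^2\omega_n}, \tag{5.3}$$

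where the sum is over $i\ge1$. Indeed, with $t=z_0/x$, the nodes in $((1-\xi/2)t,t]$ have total weight at least $\xi t/2-2K\sqrt{\omega_nt}\ge\xi t/4$, and for them $q_i\ge c_i/(2t)$.

The first lemma passes from weighted sums to pointwise values with no loss that depends on $n$.

**Lemma 5.1.** *Let $R$ be a quotient of real polynomials of degree at most $L^2$, whose denominator has only real negative zeros. If $z_0\le x\le z_0/(L^{13}\omega_n)$, then*

$$|R(x)|\le L^7\sum_{x\le z_i\le2x}q_i|R(z_i)|.$$

**Proof.** Put $m=\lceil L^2\rceil$. On $[x,(1+1/m)x]$ the denominator varies by a factor less than 3. By Markov's polynomial inequality, the modulus of the numerator is at least half its maximum on a subinterval of length $x/(4m^3)$. There $|R|\ge|R(x)|/6$. By (5.3) with $\xi=1/(8m^3)$, the $q_i$ belonging to this subinterval have sum at least $1/(64m^3)$. Finally, $384m^3\le L^7$ for large $L$. □

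The second lemma estimates products over graded points. For $\beta\in\{2,4\}$ let $U_\beta(t)=\ln\coth(|t|/\beta)$. This positive even kernel decreases in $|t|$, is $O(\exp(-2|t|/\beta))$ at infinity, and has integral $\beta\pi^2/4$.

**Lemma 5.2.** *Let $0\le\rho\le L$ be integrable, and let $\tau_1<\dots<\tau_N$ satisfy $\big|\#\{k:\tau_k\le t\}-\int_{-\infty}^t\rho\big|\le2$ for all $t$. Then*

$$\sum_lU_\beta(t-\tau_l)\ge(U_\beta*\rho)(t)-O(\ln L)\qquad(t\in\mathbb R).$$

*If the points are at least $1/L$ apart, then also*

$$\sum_{l\ne k}U_\beta(\tau_k-\tau_l)\le(U_\beta*\rho)(\tau_k)+O(\ln L).$$

**Proof.** Let $\hat U=\min\{U_\beta,U_\beta(1/L)\}$. Its superlevel sets are intervals, and on any interval the number of points differs from the integral of $\rho$ by at most 4. Integrating over the levels gives

$$\Big|\sum_l\hat U(t-\tau_l)-(\hat U*\rho)(t)\Big|\le4U_\beta(1/L)=O(\ln L).$$

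Moreover $0\le(U_\beta-\hat U)*\rho\le L\int_{-1/L}^{1/L}U_\beta=O(\ln L)$. Both claims follow, since $U_\beta\ge\hat U$, with equality for $|t|\ge1/L$. □

### 5.2. The sharp iteration number

**Theorem 5.3.** *Fix $c\in(0,1)$, $\alpha\in[0,1)$ and $K\ge1$. For every $K$-regular rule and all sufficiently small $\epsilon$,*

$$J^*(\epsilon)=\frac{\ell(2L-\ell)}{4\pi^2}+O(L\ln L),\qquad L=\ln\frac1\epsilon,\quad\ell=\min\Big\{L,\ln\frac1{\omega_n}\Big\}.$$

*The threshold for $\epsilon$ and the implied constant depend only on $c,\alpha,K$. The upper bound is attained by FP1-FADI with fixed positive parameters, started from $e_{2n}$.*

**Proof.** Write $\lambda=\ln(1/\omega_n)$ and

$$J_0=\frac{\ell(2L-\ell)}{4\pi^2}=\frac1{2\pi^2}\int_0^\ell(L-t)\,dt.$$

Each half of the proof uses a constant $\Theta$, chosen at its end. The constants $C_1,C_2,C_3$ do not depend on $\Theta$, provided $L$ is large in terms of $\Theta$.

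*Upper bound.* Put $L_1=L+\Theta\ln L$. Let

$$\rho(t)=\frac{(L_1-t)_+}{2\pi^2}\quad\text{on }[-\ln L,\ \lambda+2\ln L],$$

and $\rho=0$ elsewhere. Then $J=\lfloor\int\rho\rfloor$ equals $J_0+O(L\ln L)$ for fixed $\Theta$. If $J\ge n$, then $n$ steps with $g_l=\delta_l$ solve (1.4) exactly, and we are done. So assume $J<n$.

We first bound $\min\Psi$ for $(u,v)=w^*$ by a trial choice. Let $\tau_l$ be the first point with $\int_{-\infty}^{\tau_l}\rho=l$, and take $f_l=g_l=\delta_0\exp(\tau_l)$. Then $s=r$, and for $x=\delta_0\exp(t)$,

$$|r(x)|=\exp\Big(-\sum_lU_2(t-\tau_l)\Big).$$

Let $0\le t\le\lambda+\ln L$, a range that covers all $\delta_i$ and $\gamma_j$. If $t\le L_1$, then by evenness of the kernel

$$(U_2*\rho)(t)\ge\frac{L_1-t}{2\pi^2}\int_{-\ln L}^{\ln L}U_2\ge\frac{L_1-t}4-O(1).$$

For $t>L_1$ we use $|r(x)|\le1$. With Lemma 5.2, both cases give

$$r(x)^2/\sqrt x\le L^{C_1}\exp\big(-\tfrac12\max\{L_1,t\}\big).$$

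Now use $\delta_i+\gamma_j\ge\sqrt{\delta_i\gamma_j}$, $\gamma_j\ge\delta_j$ and (5.2) to obtain

$$\min\Psi\le M^2L^{2C_1}\Big(\sum_iq_i\exp\big(-\tfrac12\max\{L_1,\ln(1/\omega_i)\}\big)\Big)^2\le L^{C_2}\exp(-L_1)=L^{C_2-\Theta}\epsilon.$$

Next pass to a minimizer of $\Psi$. We claim that $\phi(\delta_i)\le L^{14}\Psi$ for every $i$.

If $\omega_i\le L^{13}\omega_n$, then $q_i\ge1/(2KL^{13})$ by (5.1), and the claim follows from (3.1). Otherwise apply Lemma 5.1 to $R=r^2$, whose degree $2J$ is at most $L^2$. The factor $\sum_j\nu_js(\gamma_j)^2/(x+\gamma_j)$ varies by at most a factor 2 on $[\delta_i,2\delta_i]$. Hence

$$\phi(\delta_i)\le2L^7\sum_kq_k\phi(\delta_k)\le2L^7\Psi.$$

The same reasoning applies to $\psi$, so $\eta\le L^{C_2+14-\Theta}\epsilon$. Take $\Theta=C_2+15$. Then $C_0\eta\le\epsilon$, and Theorem 3.2 with $\hat w=w^*$ gives $J^*(\epsilon)\le J$.

*Lower bound.* If $\ell\le15\ln L$, then $J_0=O(L\ln L)$ and there is nothing to prove. Otherwise put $a=\gamma_0$ and $b=aL^{-14}\exp(\ell)$, so that $La\le b\le\gamma_0/(L^{14}\omega_n)$. On $[a,b]$ we use the coordinate

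$$\tau(x)=\ln\frac{(x+a)(a+b)}{2a(x+b)}.$$

Since $x\tau'(x)=(b-a)/(x+ab/x+a+b)$ and $b\ge3a$, we have

$$\tau(a)=0,\quad\tau(b)\ge\ell-15\ln L,\quad\frac1{4x}\le\tau'(x)\le\frac1x,\quad x\le4a\exp(\tau(x)). \tag{5.4}$$

Put $L_2=L-\Theta\ln L$. This time let

$$\rho(t)=\frac{(L_2-t)_+}{\pi^2}\quad\text{on }[0,\ \ell-15\ln L],$$

and $\rho=0$ elsewhere. Let $N$ be the largest even integer not exceeding $\int\rho$. Then $2N\le L^2$, and $N=2J_0+O(L\ln L)$ for fixed $\Theta$.

For $1\le k\le N$ let $t_k$ be the first point with $\int_0^{t_k}\rho=k$, and put $t_0=0$. Then $t_k-t_{k-1}\ge\pi^2/L$ and $t_k\le L_2$. By (5.4), the preimage of $[t_k-1/L,t_k]$ under $\tau$ contains an interval $[x,(1+1/L)x]$. By (5.3) it therefore contains a point $x_k\in\{\delta_1,\dots,\delta_n\}$. The points $\tau_k=\tau(x_k)$ satisfy all the hypotheses of Lemma 5.2.

Suppose that a run of order $J$, with $2J+2\le N$, has a limit within $\epsilon$ of $w^*$. Form the function $H$ of Proposition 4.2 with these nodes, and put $H_{\max}=\max_{a\le y\le b}H(-y)>0$. Lemma 5.1 applied to $R(y)=H(-y)$, together with (4.2), gives

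$$H_{\max}\le2L^7\epsilon\sum_k|h_k|. \tag{5.5}$$

We bound the residues $h_k$ by the maximum principle. On the complement $\Omega$ of $[-b,-a]$ in the Riemann sphere, $\zeta(z)=\sqrt{(z+a)/(z+b)}$ is analytic with positive real part. Thus

$$W(z)=\prod_{k=1}^N\frac{\zeta(z)-\zeta(x_k)}{\zeta(z)+\zeta(x_k)}$$

has modulus at most 1, and $HW$ is analytic on $\Omega$. It follows that $|HW|\le H_{\max}$ on $\Omega$. In particular, $|h_kW'(x_k)|\le H_{\max}$.

On $[a,b]$ the $k$-th factor of $W$ equals $\tanh((\tau(x)-\tau_k)/4)$, so

$$\frac1{|W'(x_k)|}=\frac4{\tau'(x_k)}\exp\Big(\sum_{l\ne k}U_4(\tau_k-\tau_l)\Big).$$

By (5.4) the first factor is at most $64a\exp(\tau_k)$. Also $\rho(t)\le(L_2-\tau_k+|t-\tau_k|)/\pi^2$, so $(U_4*\rho)(\tau_k)\le L_2-\tau_k+O(1)$. Lemma 5.2 now yields

$$|h_k|\le L^{C_3}\exp(L_2)H_{\max}=L^{C_3-\Theta}\epsilon^{-1}H_{\max}.$$

Inserting this in (5.5) gives $1\le L^{C_3+9-\Theta}$, which is false for $\Theta=C_3+10$. Hence $2J^*(\epsilon)+2>N$, that is, $J^*(\epsilon)\ge J_0-O(L\ln L)$. □

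### 5.3. Comparison with the Wachspress parameters

The first term in Theorem 5.3 dominates when $L\to\infty$ and $\ln L=o(\lambda)$. Here $\lambda=\ln n+O(1)$ for the composite rule, and $\lambda=2\ln n+O(1)$ for the Gauss–Legendre rule. Table 5.1 compares the theorem with (1.6).

**Table 5.1.** Leading terms of the number of inner iterations as $\omega_n\to0$, with $\theta$ fixed.

| Tolerance | $J_W$ | $J^*$ | Limit of $J_W/J^*$ |
|---|---|---|---|
| $\epsilon=\omega_n^\theta$, $\theta\ge1$ | $\theta\lambda^2/\pi^2$ | $(2\theta-1)\lambda^2/(4\pi^2)$ | $4\theta/(2\theta-1)$ |
| $\epsilon=\omega_n^\theta$, $0<\theta\le1$ | $\theta\lambda^2/\pi^2$ | $\theta^2\lambda^2/(4\pi^2)$ | $4/\theta$ |

The ratio exceeds 2 for every $\theta$ and equals 4 at $\epsilon=\omega_n$. For a fixed small $\epsilon$, $J_W$ grows without bound in $n$, whereas $J^*\le L^2/(4\pi^2)+O(L\ln L)$. These gains need no change to the FP1-FADI algorithm other than its parameters. No bounded choice of parameters improves the leading term in any of the three schemes.

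Three matters are not settled here. We have not bounded the cost of minimizing $\Psi$, so Theorem 5.3 counts inner steps and not total running time. We have not shown that Newton–FADI or FP2-FADI attains the lower bound, although both obey it. Finally, $C_0$ grows as $c\to1$, and the upper bound is not claimed for $c=1$.
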